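# Lower Bounds for Responsibility in Stratified Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** The responsibility of a fact for a Datalog answer depends on the fewest other changes that make the fact pivotal. Thapa and Staab express this number as a minimum over compatible pairs of prime implicants. A response with $N$ prime implicants thus has a description with $O(N^2)$ entries, and they ask whether enumerating the pairs can be avoided. We prove, without complexity assumptions, that the exponent $2$ is optimal for two standard implicit representations. Our main result concerns polyhedra that yield the minimum contingency size at every observed state by minimizing Hamming distance. For a fixed nonrecursive stratified program and suitable databases, these polyhedra need $N^{2-o(1)}$ inequalities, even with auxiliary variables, whereas robustness needs only $O(N)$. For a fixed positive recursive program and suitable databases, every decomposable circuit (DNNF) for the pivotal states has size $N^{2-o(1)}$. Finally, for blocked reachability with insertions and deletions, responsibility is W[1]-hard in the contingency size, even on acyclic graphs with robustness radius one.

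## 1 Introduction

A rule-based decision procedure is usually applied to many inputs. Its rules and background facts stay fixed, while the facts of the individual case vary. It is therefore natural to compile the procedure once and to read each explanation from the compiled form. Thapa and Staab (2026a) provide such a form for stratified Datalog: the prime implicants of the true and false outcomes. Single prime implicants determine actual causes and robustness. Responsibility is a minimum over compatible pairs, one implicant for each outcome. We study how far this quadratic description can be compressed.

An example shows that substantial compression is sometimes possible. Consider the program

$$
\begin{array}{rcl}
\mathsf{missing}&\leftarrow&\mathsf{check}(x),\neg\mathsf{manual}(x),\neg\mathsf{auto}(x),\\
\mathsf{release}&\leftarrow&\mathsf{request},\neg\mathsf{missing},\\
\mathsf{release}&\leftarrow&\mathsf{waiver}(x),\mathsf{signed}(x).
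\end{array}\tag{$\star$}
$$

The facts $\mathsf{check}(c_1),\ldots,\mathsf{check}(c_m)$ are fixed, and all other extensional facts over these constants are mutable. Suppose that we observe the request, all waivers, and all signatures, and nothing else. The goal $\mathsf{release}$ holds. To make the request pivotal, we must perform each check in one of two ways and invalidate each waiver in one of two ways. The minimum contingency size is $2m$, so the responsibility of the request is $1/(2m+1)$.

There are $2^m+m$ prime truth conditions and $(m+1)2^m$ prime falsity conditions. They form $4^m$ compatible pairs for the request. Nevertheless, the pivotal states are the vertices of the subset of the unit cube defined by

$$
x_{\mathsf{request}}=1,\qquad
x_{\mathsf{manual}(c_i)}+x_{\mathsf{auto}(c_i)}\ge1,\qquad
x_{\mathsf{waiver}(c_i)}+x_{\mathsf{signed}(c_i)}\le1 .
$$

A linear program with $O(m)$ inequalities therefore replaces all $4^m$ pairs. So does a decomposable circuit of size $O(m)$.

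Counting pairs thus proves no lower bound for implicit representations. Exponential lower bounds in the database size do not settle the question either, because the prime families may themselves be exponential. We need responses whose two outcomes have about $N$ prime implicants, while the boundary between the outcomes needs a description of size about $N^2$.

We obtain three results. (i) In Section 4, we construct such responses for a nonrecursive program with five rules. Every linear formulation that serves all observed states with the Hamming objective needs $N^{2-o(1)}$ inequalities, even if an additive error of $1/2$ is allowed. (ii) In Section 5, we prove the same exponent for decomposable circuits that represent the pivotal states, using a recursive program without negation. (iii) In Section 6, we show that the path–cut formula for blocked reachability has no fixed-parameter algorithm in the contingency size, even on acyclic graphs, unless FPT = W[1].

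The first two results limit the ways of avoiding pair enumeration, and the third limits parameterized algorithms. Both directions are open problems of Thapa and Staab (2026a). Results (i) and (ii) bound representation size, not the running time of arbitrary algorithms.

## 2 Related Work

Responsibility for query answers was studied by Meliou et al. (2010) and Freire et al. (2015). Makhija and Gatterbauer (2023) give integer programs and relaxations for a given database. Our formulations instead serve all observed states over a mutable domain. For recursive programs, Thapa and Staab (2026b) treat deletions through minimal supports. Their pair formula (2026a) admits insertions and stratified negation, and Thapa (2026) extends pairing to well-founded semantics. Proposition 3 of Thapa and Staab (2026a) shows, on three atoms, that nearest opposite-outcome implicants do not suffice. We know of no earlier bound that is polynomially superlinear in $N$ for either representation considered here.

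Lower bounds for linear programs rest on nonnegative factorizations (Yannakakis 1991). They are usually measured against the dimension (Fiorini et al. 2015). We use the entropy method of Chan et al. (2016), in the pseudo-density form of Lee, Raghavendra, and Steurer (2015). We also use the usual locally consistent distributions for the pigeonhole principle, the comparison of cliques with colorings (Razborov 1985), and conflict graphs in the style of Feige et al. (1996). Our contribution is a response in which each prime family encodes only half of a clique, while the pivotal states encode the whole clique.

Decomposable circuits are a standard compilation target (Darwiche 2001; Darwiche and Marquis 2002). We apply the rectangle method of Bova et al. (2016) to a monotone construction with few prime implicants of both outcomes. Quadratic barriers have often been derived from fine-grained hypotheses, several of which were recently reported false (see Fischer 2026). Our size bounds use none of them.

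Deletion-only responsibility for reachability is the network diversion problem (Curet 2001). It is NP-hard on acyclic graphs (Cullenbine, Wood, and Newman 2013). Duan (2026) proves planar hardness for reachability-preserving cuts. Galby, Sharma, and van der Steenhoven (2026) prove W[1]-hardness for directed multiway cut-uncut. Our parameterized reduction has one candidate edge and encodes its choices by insertions.

## 3 Datalog and Pivotal States

We use the intervention model of Thapa and Staab (2026a), but let the observed state vary. A *setting* is a tuple $\mathcal S=(\Pi,D^{\mathsf x},\mathcal U,A)$. It consists of a safe stratified program, a finite exogenous database, a disjoint finite set of mutable extensional atoms, and a ground goal. Its size is $|\mathcal S|=|D^{\mathsf x}|+|\mathcal U|$, and $n=|\mathcal U|$.

A *state* is a set $F\subseteq\mathcal U$. The *response* $\mathsf{ans}(F)$ is $1$ if $A$ belongs to the perfect model of $\Pi\cup D^{\mathsf x}\cup F$, and $0$ otherwise. The robustness radius $\mathsf{Rob}(E)$ is the least $|E\mathbin\triangle F|$ with $\mathsf{ans}(F)\ne\mathsf{ans}(E)$. We write $[m]=\{1,\ldots,m\}$, and $\log$ has base $2$.

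**Definition 1.** Let $\tau\in\mathcal U$. A state $F$ is *admissible* if $\tau\in F$ and $\mathsf{ans}(F)=1$. It is *pivotal* if, in addition, $\mathsf{ans}(F\setminus\{\tau\})=0$. For admissible $E$, the minimum contingency size is

$$
\kappa_E(\tau)=\min\{|E\mathbin\triangle F| : F\text{ is pivotal}\}.\tag{1}
$$

If this value is finite, $\tau$ is an actual cause with responsibility $1/(\kappa_E(\tau)+1)$.

Absent candidates and false outcomes are treated symmetrically. Requiring correctness only at admissible states strengthens our lower bounds.

A *term* is a consistent conjunction of literals over $\mathcal U$. It is a *prime $b$-implicant* if it forces response $b$ and no proper subterm does. Let $N_b$ be the number of prime $b$-implicants, and let $N=N_0+N_1$.

Take a prime $1$-implicant containing $\tau$ and a prime $0$-implicant containing $\neg\tau$. They form a *compatible pair* if they conflict on no other atom. Their *merged term* consists of $\tau$ and all their literals on other atoms. Theorem 3 of Thapa and Staab (2026a) rests on the equivalence

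$$
F\text{ is pivotal}\iff F\text{ satisfies the merged term of a compatible pair}.\tag{2}
$$

For the forward direction, choose prime implicants satisfied by $F$ and by $F\setminus\{\tau\}$; both must mention $\tau$. The reverse direction is immediate. There are at most $N_0N_1$ merged terms.

## 4 Linear Representation

We first turn (2) into a linear program and then show that its size is nearly optimal. For $x\in[0,1]^{\mathcal U}$, let

$$
\Delta_E(x)=\sum_{u\in E}(1-x_u)+\sum_{u\notin E}x_u .
$$

At the characteristic vector of a state $F$, this affine function equals $|E\mathbin\triangle F|$.

**Definition 2.** A *linear formulation* for $\tau$ is a polyhedron $Q\subseteq[0,1]^{\mathcal U}\times\mathbb R^r$, for any $r$, such that every admissible $E$ satisfies

$$
\kappa_E(\tau)-\tfrac12\ \le\ \min_{(x,y)\in Q}\Delta_E(x)\ \le\ \kappa_E(\tau).\tag{3}
$$

It is *exact* if the minimum always equals $\kappa_E(\tau)$. Its *size* is the least number of inequalities in a description of $Q$. Equations are not counted.

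The polyhedron may depend arbitrarily on $\mathcal S$ and $\tau$. We restrict neither its coefficients nor the time needed to construct it.

**Proposition 1.** *If $\tau$ has a pivotal state, it has an exact linear formulation of size at most $N_0N_1+2n$. Moreover, minimizing $\Delta_E$ over one polyhedron with at most $N_0+2n$ inequalities gives $\mathsf{Rob}(E)$ at every true state $E$.*

Both statements use the disjunctive formulation of Balas (1979). The next theorem shows that the product $N_0N_1$ is necessary, however it is divided between the outcomes.

**Theorem 1.** *There are a fixed nonrecursive stratified program and a constant $c$ with the following property. Let $h$ be sufficiently large, $0\le p\le h$, and $M=2^{h^2}$. Some setting for this program satisfies*

$$
|\mathcal S|\le M^c,\qquad N_1\le M^{p+c},\qquad N_0\le M^{h-p+c},
$$

*and has an atom $\tau$ for which every linear formulation has size at least $M^{h-c}$.*

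**Corollary 1.** *For this program, there is a family of settings with $N\to\infty$ and $|\mathcal S|=N^{o(1)}$ in which every linear formulation for a designated atom has size at least*

$$
N^2\cdot 2^{-O((\log N)^{2/3})}.
$$

*On the same settings, $O(N)$ inequalities give the robustness radius at all true states.*

The program is

$$
\begin{array}{rcl}
\mathsf{Left}&\leftarrow&\mathsf{Sel}(x),\mathsf{Sel}(y),\mathsf{ClashL}(x,y),\\
\mathsf{Right}&\leftarrow&\mathsf{Sel}(x),\mathsf{Sel}(y),\mathsf{ClashR}(x,y),\\
\mathsf{Goal}&\leftarrow&\mathsf{Switch},\neg\mathsf{Left},\\
\mathsf{Goal}&\leftarrow&\mathsf{Right},\neg\mathsf{Switch},\\
\mathsf{Goal}&\leftarrow&\mathsf{Force}.
\end{array}\tag{4}
$$

Consider the complete $h$-partite graph on $V=[h]\times[M]$, with parts $\{i\}\times[M]$. Its edges are the constants of the database. Two edges *clash in part $i$* if they contain different vertices of that part. The exogenous relations $\mathsf{ClashL}$ and $\mathsf{ClashR}$ record clashes in parts $i\le p$ and $i>p$, respectively. The mutable atoms are $\tau=\mathsf{Switch}$, $\sigma=\mathsf{Force}$, and $\mathsf{Sel}(e)$ for every edge $e$. The goal is $\mathsf{Goal}$.

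Two atoms certify a clash, so there are few such certificates. Certifying the absence of clashes on one side requires choosing a vertex in each of its parts. Each prime implicant of the response needs such a choice on at most one side. A pivotal state must be free of clashes on both sides, so its selected edges lie in one of the $M^h$ cliques with $h$ vertices.

To show that a formulation must distinguish nearly all these cliques, we color $V$ with $h-1$ colors and observe the bichromatic edges. No $h$-clique is fully observed. The formulation must certify this, although any $h-1$ vertices can receive distinct colors.

**Example 1.** Let $h=3$. Every two-coloring of a triangle has a monochromatic edge. Give weight $-1/4$ to each of the two constant colorings and weight $1/4$ to each of the other six. The weights sum to one. On any two vertices, they induce the uniform distribution on proper colorings. The weighted number of monochromatic edges is therefore zero, while every nonnegative function of two vertices has a nonnegative weighted sum.

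The proof applies such a signed weighting to each clique. Each inequality of a formulation can counteract the weighting for only $M^{O(1)}$ cliques, which gives Theorem 1.

## 5 Decomposable Circuits

We next consider Boolean representations. A *DNNF* is a circuit of conjunctions and disjunctions over literals in which the inputs of each conjunction mention pairwise disjoint sets of atoms. Its size is its number of gates and wires. Ordered and free binary decision diagrams translate into DNNFs of linear size.

A DNNF whose models are the pivotal states gives $\kappa_E(\tau)$ in one pass, as in the minimization procedure of Darwiche (2001). We assign cost $1$ to literals false at $E$ and cost $0$ to the others, add at conjunctions, and minimize at disjunctions. Equation (2) provides such a DNNF of size $O(N_0N_1n)$. The response and its complement have DNNFs of size only $O(Nn)$.

**Theorem 2.** *There are a fixed positive recursive program and a family of settings with $N\to\infty$ and $|\mathcal S|=O(\log^2N)$ such that every DNNF whose models are the pivotal states of a designated atom has size at least $N^{2-o(1)}$.*

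The program evaluates a monotone circuit stored in the exogenous database:

$$
\begin{array}{rcl}
\mathsf{Val}(x)&\leftarrow&\mathsf{In}(x),\\
\mathsf{Val}(x)&\leftarrow&\mathsf{Or}(x,y),\mathsf{Val}(y),\\
\mathsf{Val}(x)&\leftarrow&\mathsf{And}(x,y,z),\mathsf{Val}(y),\mathsf{Val}(z),\\
\mathsf{Goal}&\leftarrow&\mathsf{Out}(x),\mathsf{Val}(x).
\end{array}\tag{5}
$$

Only the $\mathsf{In}$-atoms are mutable. The stored circuit has the same outline as $(\star)$. A pivotal state must satisfy several requirements of presence and several requirements of absence, each in one of several ways.

In $(\star)$, the requirements concern disjoint atoms. We instead draw each alternative at random from a common set of atoms. Every balanced partition of the atoms then divides almost every alternative. A circuit that separates the two parts must consequently record almost all choices of both kinds.

Negation is therefore unnecessary for this bound. For a positive program at the single state $E=\mathcal U$, prime truth conditions cost nothing, and the prime falsity conditions alone determine responsibility. The quadratic size appears when one circuit represents the pivotal states for all observations.

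## 6 Blocked Reachability

We finally consider the program of Thapa and Staab (2026a) with rules

$$
\begin{array}{rcl}
\mathsf{Path}(x,y)&\leftarrow&\mathsf{Edge}(x,y),\neg\mathsf{Block}(x,y),\\
\mathsf{Path}(x,y)&\leftarrow&\mathsf{Edge}(x,z),\neg\mathsf{Block}(x,z),\mathsf{Path}(z,y).
\end{array}
$$

A simple directed graph $H$ specifies $m$ potential edges. Each has a mutable $\mathsf{Edge}$-atom and a mutable $\mathsf{Block}$-atom. It is *active* when the first is present and the second is absent. The goal is $\mathsf{Path}(s,t)$.

Thapa and Staab compute robustness in polynomial time, and they do the same for cause recognition on acyclic graphs. Their Theorem 5 expresses responsibility as a minimum over paths and cuts. Exhaustive search decides $\kappa_E(\tau)\le k$ in time $m^{k+O(1)}$.

**Theorem 3.** *For every $\varepsilon>0$, distinguishing $\kappa_E(\tau)\le k$ from $\kappa_E(\tau)>\max\{k,m^{1-\varepsilon}\}$ for blocked reachability is W[1]-hard with parameter $k$. This holds even if $H$ is acyclic, $E$ is admissible and contains no blocker, $\mathsf{Rob}(E)=1$, and $\tau$ is an actual cause.*

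In the reduction, insertions select graph vertices twice, once before the candidate edge and once after it. Two conflicting selections open many routes around the candidate. A small contingency exists exactly when the selections agree and form a clique. Unless FPT = W[1], no algorithm therefore decides the threshold in time $f(k)m^{O(1)}$ for a computable $f$.

## 7 Conclusion

We have determined the worst-case exponent, in the number of prime implicants, of two representations of responsibility. It is $2$ for linear formulations, already for one nonrecursive stratified program. It is also $2$ for DNNFs of pivotal states, already for one positive program. In both models, listing compatible pairs is optimal up to a factor $N^{o(1)}$ on the constructed settings. We have also shown that responsibility for acyclic blocked reachability is W[1]-hard in the contingency size.

We leave open the exponent of linear formulations for positive programs, the effect of constant relative error, and the size of semidefinite formulations.

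# Extended Proofs and Supplementary Results

## A Supplementary Results

The main proofs use three auxiliary statements. The first is standard (Crama and Hammer 2011). Let $P(g)$ be the number of prime $1$-implicants of a Boolean function $g$. A DNF is *unate* if no atom occurs in it with both signs.

**Proposition 2.**

1. *If $g$ has a unate DNF with $r$ terms, then $P(g)\le r$.*
2. *If $g$ and $g'$ do not depend on $\tau$, then $P\big((\tau\wedge g)\vee(\neg\tau\wedge g')\big)\le(P(g)+1)(P(g')+1)$.*

Let $V=[h]\times[M]$. For $a\in[M]^h$, let $V_a=\{(i,a_i):i\in[h]\}$. For a coloring $\chi:V\to[h-1]$, let $\mathrm{mono}(\chi,a)$ count the two-element subsets of $V_a$ with equal colors. This number is always at least $1$.

**Proposition 3.** *There is a constant $c_0$ such that the following holds for all $h\ge3$ and $M\ge2$. If nonnegative functions $f_j,v_j$ satisfy*

$$
2\,\mathrm{mono}(\chi,a)-\tfrac12=\sum_{j=1}^{r}f_j(\chi)v_j(a)\quad\text{for all }\chi,a,\tag{6}
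$$

*then $r\ge\big(M/(2^{c_0h}\log M)\big)^h$.*

For the third statement, let $d$ be an integer and put

$$
M=2^d,\qquad p=M^2,\qquad \ell=d^3,\qquad \Lambda=\lceil30pd/\log d\rceil .\tag{7}
$$

Let $W$ be a set of $p\ell^2$ elements. A *list system* has one list for each $(i,\alpha)\in[2p]\times[M]$, where $i$ is the *block* of the list. Each list has $\ell$ *slots*, and each slot holds an element of $W$. Repetitions are allowed. Blocks $i\le p$ are *left*, and the others are *right*.

A *selection* $a\in[M]^{2p}$ chooses list $(i,a_i)$ in every block $i$. It is *consistent* if no element occurs in both a selected left list and a selected right list. A partition $W=W_1\mathbin{\dot\cup}W_2$ is *balanced* if both parts have at least $|W|/3$ elements. It *splits* a list if each part contains the elements of at least $d^2$ slots of that list.

**Proposition 4.** *For every sufficiently large $d$, some list system has the following properties.*

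1. *Any $z$ slots taken from at most $4p$ lists hold at least $z-\Lambda$ distinct elements.*
2. *Every balanced partition splits all but at most $40p\ell$ lists.*
3. *At least $8^{-p}M^{2p}$ selections are consistent.*

## B Extended Proofs of Main Results

### Proof of Proposition 1

For terms $T_1,\ldots,T_r$, consider the constraints

$$
\lambda\ge0,\qquad \sum_j\lambda_j=1,\qquad
\sum_{j:\,u\in T_j}\lambda_j\ \le\ x_u\ \le\ 1-\sum_{j:\,\neg u\in T_j}\lambda_j\quad(u\in\mathcal U).
$$

There are $r+2n$ inequalities, and they imply $x\in[0,1]^{\mathcal U}$. Let $\delta_j$ count the literals of $T_j$ that are false at $E$. This is the distance from $E$ to the nearest state satisfying $T_j$.

Summing the constraints gives $\Delta_E(x)\ge\sum_j\lambda_j\delta_j\ge\min_j\delta_j$. For a minimizing $j$, equality holds at $\lambda_j=1$ and the nearest state satisfying $T_j$. Taking the merged terms gives $\kappa_E(\tau)$ by (1) and (2). Taking the prime $0$-implicants gives $\mathsf{Rob}(E)$ at true states. ∎

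### Proof of Theorem 1

We use the setting defined after (4) and identify each edge with its $\mathsf{Sel}$-atom. The program is safe, nonrecursive, and stratified. We have $n=\binom h2M^2+2\le M^3$ and $|\mathcal S|\le2n^2+n$.

*Prime families.* Let $L$ and $R$ be the Boolean functions computed by $\mathsf{Left}$ and $\mathsf{Right}$. Then

$$
\begin{aligned}
\mathsf{ans}&=\big(\tau\wedge(\sigma\vee\neg L)\big)\vee\big(\neg\tau\wedge(\sigma\vee R)\big),\\
\neg\mathsf{ans}&=\big(\tau\wedge\neg\sigma\wedge L\big)\vee\big(\neg\tau\wedge\neg\sigma\wedge\neg R\big).
\end{aligned}\tag{8}
$$

The functions $L$ and $R$ have positive DNFs with one term per clashing pair, hence fewer than $n^2$ terms.

A set of edges has no left clash exactly when it uses at most one vertex in each of the first $p$ parts. Choose one vertex in each of these parts, and require the absence of every edge containing another vertex of them. The resulting terms form a negative DNF for $\neg L$ with $M^p$ terms. Likewise, $\neg R$ has a negative DNF with $M^{h-p}$ terms. Proposition 2 and (8) give

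$$
N_1\le(M^p+2)(n^2+1),\qquad N_0\le(M^{h-p}+1)(n^2+1).
$$

*Pivotal states.* By (8), a state containing $\tau$ is pivotal exactly when $\sigma$, $L$, and $R$ are all false. Let $K_a$ be the set of $g=\binom h2$ edges inside $V_a$. The pivotal states are therefore the sets $\{\tau\}\cup Y$ with $Y\subseteq K_a$ for some $a\in[M]^h$. Put $F_a=\{\tau\}\cup K_a$.

*Observed states.* For $\chi:V\to[h-1]$, let $X_\chi$ be the set of bichromatic edges, and let $E_\chi=\{\tau,\sigma\}\cup X_\chi$. This state is admissible. For every $a$,

$$
|X_\chi\cap K_a|=g-\mathrm{mono}(\chi,a)\le g-1 .
$$

To reach a pivotal state, we must delete $\sigma$ and all but at most $g-1$ edges of $X_\chi$. Hence

$$
\kappa_{E_\chi}(\tau)\ge|X_\chi|-g+2.\tag{9}
$$

Moreover,

$$
|E_\chi\mathbin\triangle F_a|=1+|X_\chi|+g-2|X_\chi\cap K_a|
=|X_\chi|-g+1+2\,\mathrm{mono}(\chi,a).\tag{10}
$$

*Factorization.* Let $Q$ be a linear formulation described by equations and by $s$ affine inequalities $q_j(x,y)\ge0$. Each $F_a$ is admissible and has $\kappa_{F_a}(\tau)=0$. By (3), some $(x^a,y^a)\in Q$ satisfies $\Delta_{F_a}(x^a)\le0$. Since $x^a$ lies in the unit cube, it is the characteristic vector of $F_a$.

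By (3) and (9), the affine function $\Delta_{E_\chi}(x)-(|X_\chi|-g+\tfrac32)$ is nonnegative on $Q$. The affine Farkas lemma expresses it on $Q$ as

$$
f_0(\chi)+\sum_{j=1}^sf_j(\chi)\,q_j(x,y),\qquad f_0(\chi),\ldots,f_s(\chi)\ge0 .
$$

Evaluate this identity at $(x^a,y^a)$. By (10), its value is $2\,\mathrm{mono}(\chi,a)-\frac12$. We obtain (6) with $s+1$ terms, where $v_0(a)=1$ and $v_j(a)=q_j(x^a,y^a)$. Proposition 3 and $M=2^{h^2}$ give

$$
s+1\ge M^h/(2^{c_0h}h^2)^h\ge M^{h-c_0-2}.
$$

All claims follow for a sufficiently large constant $c$. ∎

### Proof of Corollary 1

Take $h$ even and $p=h/2$. Theorem 1 gives $N\le2M^{h/2+c}$. Together with Proposition 1, it also gives $N^2+2n\ge M^{h-c}$. Thus $\log N=\Theta(h^3)$ and $M=2^{\Theta((\log N)^{2/3})}$. It follows that $|\mathcal S|=N^{o(1)}$ and that every formulation has size at least

$$
M^{h-c}\ge N^2/(4M^{3c}).
$$

The robustness bound follows from Proposition 1. ∎

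### Proof of Theorem 2

Fix the parameters (7) and a list system from Proposition 4. Asymptotic notation refers to $d\to\infty$.

*The setting.* An assignment $x\in\{0,1\}^W$ *satisfies* a slot holding $w$ if $x_w=1$ for a left slot, or $x_w=0$ for a right slot. It satisfies a set of slots if it satisfies each of them.

Let $\varphi_L(x)$ say that every left block has a satisfied list. Define $\varphi_R(x)$ likewise for the right blocks. The function

$$
(\tau\wedge\varphi_L)\vee\neg\varphi_R\tag{11}
$$

has a monotone circuit with binary gates and size $O(pM\ell)$. Store this circuit in the exogenous database of (5), with one mutable input for $\tau$ and one for each element of $W$. The response is (11). A state is pivotal exactly when it contains $\tau$ and satisfies $\varphi=\varphi_L\wedge\varphi_R$.

*Prime families.* Choosing one list per block gives DNFs with at most $M^p$ terms for $\varphi_L$ and $\varphi_R$. Choosing one block and one slot from each of its lists gives DNFs with at most $p\ell^M$ terms for their negations. Thus (11) has a positive DNF with at most $M^p+p\ell^M$ terms. Its complement has a negative DNF with at most $(1+p\ell^M)M^p$ terms. Since $\log(p\ell^M)=o(p)$, Proposition 2 gives

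$$
N\le2^{(d+1)p}.\tag{12}
$$

*Rectangles.* A *balanced rectangle* is a set $R_1\times R_2$, where $R_j\subseteq\{0,1\}^{W_j}$ for a balanced partition $(W_1,W_2)$. We use the following result of Bova et al. (2016): if a function has a DNNF of size $s$, its set of models is a union of $O(s)$ balanced rectangles. Different rectangles may use different partitions.

Setting $\tau=1$ in a DNNF for the pivotal states gives a DNNF for $\varphi$ of no greater size. It therefore suffices to bound the number of balanced rectangles needed for $\varphi$.

An *incidence* is a pair $(a,x)$ such that $x$ satisfies every list selected by $a$. Put $Z=2^{|W|-2p\ell}$. A consistent selection prescribes at most $2p\ell$ values, without contradiction, so it occurs in at least $Z$ incidences. By Item 3 of Proposition 4, the number of incidences is at least

$$
8^{-p}M^{2p}Z.\tag{13}
$$

By Item 1, each selection occurs in at most $2^\Lambda Z$ incidences.

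Fix a balanced rectangle $R$ of models of $\varphi$, with partition $(W_1,W_2)$. We bound the number of incidences $(a,x)$ with $x\in R$.

The slots of one list whose elements lie in one part form a *piece* if there are at least $d^2$ of them. Every list has a piece, and a split list has one in each part. Block $i$ is *noisy* for $(a,x)$ if $x$ satisfies a piece of some list $(i,\alpha)$ with $\alpha\ne a_i$. Let $r=\lceil3p/d\rceil$.

*At least $r$ noisy blocks.* Choose the selection and $r$ witnessing pieces in distinct blocks. There are at most $M^{2p}(4pM)^r$ choices. For each choice, $x$ must satisfy at least $2p\ell+rd^2$ slots from $2p+r\le4p$ lists. By Item 1, the number of these incidences is at most

$$
M^{2p}(4pM)^r\,2^{\Lambda-rd^2}Z
=2^{2pd-r(d^2-3d-2)}\,2^\Lambda Z\le2^\Lambda Z.\tag{14}
$$

*Fewer than $r$ noisy blocks.* Call a block *clean* if it is not noisy and its selected list is split. The *type* of an incidence is the set of selected lists in blocks that are not clean. We claim that, within $R$, the type determines the selection.

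Suppose that $(a,x)$ and $(a',x')$ have the same type, that $x,x'\in R$, and that $a_i\ne a'_i$. Then block $i$ is clean for both incidences. The assignment equal to $x$ on $W_1$ and to $x'$ on $W_2$ belongs to $R$. It therefore satisfies some list $(i,\alpha)$. There are three cases.

1. If $\alpha=a_i$, the list is split, and $x'$ satisfies its piece in $W_2$. Block $i$ is noisy for $(a',x')$.
2. If $\alpha=a'_i$, the list is split, and $x$ satisfies its piece in $W_1$. Block $i$ is noisy for $(a,x)$.
3. Otherwise, any piece of the list is satisfied by $x$ or by $x'$. Block $i$ is noisy for the corresponding incidence.

Each case contradicts cleanness, which proves the claim.

We now count types. There are at most $(2pM+1)^r=2^{O(p)}$ choices for the selected lists in noisy blocks. Every other list in a type is unsplit, and each block contributes at most one. Let $b_i$ count the unsplit lists of block $i$. Item 2 and the arithmetic–geometric mean inequality bound the remaining choices by

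$$
\prod_{i=1}^{2p}(1+b_i)\le(1+20\ell)^{2p}=2^{O(p\log d)}.
$$

Each type gives one selection and hence at most $2^\Lambda Z$ incidences. Adding (14), the rectangle accounts for at most

$$
2^{\Lambda+O(p\log d)}Z=2^{o(pd)}Z
$$

incidences.

*Size.* By (13), every cover needs at least $2^{(2-o(1))pd}$ rectangles. By (12), every DNNF for the pivotal states has size at least $N^{2-o(1)}$.

Finally, (2) gives a DNNF of size $O(N^2n)$, so $\log N\ge(1-o(1))pd$. Hence $N\to\infty$ and $|\mathcal S|=O(pM\ell)=O(p^2)=O(\log^2N)$. ∎

### Proof of Theorem 3

We reduce from Multicolored Clique, which is W[1]-hard (Fellows et al. 2009). The input is a graph $G$ on $\nu\ge2$ vertices, partitioned into nonempty independent sets $V_1,\ldots,V_q$. The question is whether $G$ has a clique with one vertex in each set, and the parameter is $q$.

Fix an integer $c\ge\max\{3,4/\varepsilon\}$. Put $w=\nu^c$ and $k=2q+1$. An ordered pair $(u,v)$ is a *conflict* if $u$ and $v$ are distinct and nonadjacent.

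*Construction.* The graph $H$ has vertices $s=s_0,\ldots,s_q$ and $t_0,\ldots,t_q=t$, and vertices $a_v,b_v$ for each vertex $v$ of $G$. Its edges, and their status at $E$, are as follows.

1. For $v\in V_i$, the edges $(s_{i-1},a_v)$ and $(b_v,t_i)$ are absent.
2. For $v\in V_i$, the edges $(a_v,s_i)$ and $(t_{i-1},b_v)$ are present.
3. For each conflict $(u,v)$, there are $w$ present paths of length two from $a_u$ to $b_v$, each with a new middle vertex.
4. The edges $(s,t)$ and $e=(s_q,t_0)$ are present.

No blocker is present, and $\tau$ is the $\mathsf{Edge}$-atom of $e$.

Order the $s$- and $a$-vertices by layer, then the middle vertices, and then the $t$- and $b$-vertices by layer. This order shows that $H$ is acyclic. The only active edge leaving $s$ is $(s,t)$, so $E$ is admissible and $\mathsf{Rob}(E)=1$. The edge atoms of any $s$–$t$ path through $e$ form a pivotal state, so $\tau$ is an actual cause. Also,

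$$
m\le2w\nu^2+4\nu+2\le\nu^{c+4},
$$

which gives $w>m^{1-\varepsilon}$. Since $q\le\nu$, we have $w>k$.

*Forward direction.* Let $v_1,\ldots,v_q$ be a clique with $v_i\in V_i$. Delete $(s,t)$, and insert $(s_{i-1},a_{v_i})$ and $(b_{v_i},t_i)$ for every $i$. These $k$ changes activate an $s$–$t$ path through $e$.

An active $s$–$t$ path avoiding $e$ would follow a conflict path from some $a_{v_i}$ to some $b_v$. Such a vertex $v$ is outside the clique, so $b_v$ has no active outgoing edge. The new state is therefore pivotal, and $\kappa_E(\tau)\le k$.

*Reverse direction.* Let $F$ be pivotal with $|E\mathbin\triangle F|<w$. Some active $s$–$t$ path in $F$ uses $e$. Before $e$, it visits $a_{u_1},\ldots,a_{u_q}$. After $e$, it visits $b_{v_1},\ldots,b_{v_q}$. Here $u_i,v_i\in V_i$.

Suppose that some $(u_i,v_j)$ is a conflict. Fewer than $w$ atoms were changed, so one of its $w$ paths is still active. Together with a prefix and a suffix of the chosen path, it gives an active $s$–$t$ path avoiding $e$. This contradicts pivotality.

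Thus $u_i=v_i$ for every $i$, because $V_i$ is independent, and these vertices are pairwise adjacent. If $G$ has no multicolored clique, then $\kappa_E(\tau)\ge w$. The reduction takes polynomial time for fixed $\varepsilon$, and $k$ depends only on $q$. ∎

## C Proofs of Supplementary Results

### Proof of Proposition 2

*Item 1.* Complete a prime implicant $C$ to a state by setting every unmentioned atom against its sign in the DNF. Some term $T$ of the DNF holds at this state. All literals of $T$ must belong to $C$, so primeness gives $C=T$.

*Item 2.* A prime implicant containing $\tau$ consists of $\tau$ and a prime implicant of $g$. One containing $\neg\tau$ consists of $\neg\tau$ and a prime implicant of $g'$. Any other prime implicant forces both $g$ and $g'$. It contains a prime implicant of each, and by primeness it equals their conjunction. The total is at most $P(g)+P(g')+P(g)P(g')$. ∎

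### Proof of Proposition 3

All expectations are over uniform colorings. Put

$$
B=6^h,\qquad \gamma=\frac1{8h^2B},\qquad K=\frac{M^h}{\gamma},\qquad t=\frac{2h\ln K}{\gamma^2}.
$$

Then $1\le t\le2^{c_0h}\log M$ for an absolute constant $c_0$. We prove $r\ge(M/t)^h$, and may assume $r\le M^h$.

*A signed density.* For $T\subsetneq[h]$ and $\xi\in[h-1]^h$, let $\rho_T(\xi)$ be the indicator that $\xi$ is injective on $T$, divided by the probability of this event. That probability is at least $(h-1)!/(h-1)^{h-1}\ge e^{-h}$. Averaging $\rho_T$ over coordinate $i$ gives $\rho_{T\setminus\{i\}}$, because the restriction of a uniform injection is a uniform injection. Define

$$
\rho=\sum_{T\subsetneq[h]}(-1)^{h-1-|T|}\rho_T .
$$

Then $|\rho|\le(2e)^h\le B$. After averaging over coordinate $i$, the terms for $T\not\ni i$ and $T\cup\{i\}$ cancel. Only $T=[h]\setminus\{i\}$ has no partner. Therefore

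$$
\mathbb E_{\xi_i}\,\rho=\rho_{[h]\setminus\{i\}}\ge0.\tag{15}
$$

Write $\rho^a(\chi)=\rho(\chi(1,a_1),\ldots,\chi(h,a_h))$. Equation (15) gives $\mathbb E\rho^a=1$. It also gives $\mathbb E[\rho^a\,\mathrm{mono}(\cdot,a)]=0$: for each pair of coordinates, average first over a third coordinate. Multiplying (6) by $\rho^a$ and averaging yields

$$
-\tfrac12=\sum_jv_j(a)\,\mathbb E[\rho^af_j]\qquad\text{for every }a.\tag{16}
$$

*Normalization.* Discard terms with $f_j\equiv0$, and rescale the others so that $\mathbb Ef_j=1$. The left side of (6) is at most $h^2$. Hence

$$
f_j(\chi)v_j(a)\le h^2,\qquad \sum_jv_j(a)\le h^2,\qquad |\mathbb E[\rho^af_j]|\le B.
$$

Call $j$ *flat* if $\max f_j\le K$. If $j$ is not flat, then $v_j(a)\le h^2/K$ for every $a$. The terms that are not flat therefore contribute at least

$$
-M^hh^2B/K=-\tfrac18
$$

to (16).

*Flat terms.* Fix a flat index $j$ and write $f=f_j$. For $J\subseteq V$, let $f_J$ be the conditional expectation of $f$ given the colors on $J$. Put $\Phi(J)=\mathbb E[f_J\ln f_J]$. Then $\Phi(\emptyset)=0$ and $\Phi(J)\le\ln K$.

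For $J\subseteq J'$, we have $\Phi(J')-\Phi(J)=\mathbb E[f_{J'}\ln(f_{J'}/f_J)]$. This is the relative entropy between the distributions with densities $f_{J'}$ and $f_J$. Pinsker's inequality gives

$$
\mathbb E|f_{J'}-f_J|\le\sqrt{2(\Phi(J')-\Phi(J))}.\tag{17}
$$

Start with $J=\emptyset$. While some $a$ satisfies $\Phi(J\cup V_a)-\Phi(J)>\gamma^2/2$, add $V_a$ to $J$. There are at most $2\gamma^{-2}\ln K$ steps, so the final set $J=J_j$ has at most $t$ elements. By (17), every $a$ then satisfies $\mathbb E|f_{J\cup V_a}-f_J|\le\gamma$.

Since $\rho^a$ depends only on the colors on $V_a$,

$$
\mathbb E[\rho^af]=\mathbb E[\rho^af_{J\cup V_a}]\ge\mathbb E[\rho^af_J]-B\gamma .
$$

If some $(i,a_i)$ lies outside $J$, then $f_J$ does not depend on its color. Averaging over that color and applying (15) gives $\mathbb E[\rho^af_J]\ge0$. Thus

$$
V_a\not\subseteq J_j\quad\Longrightarrow\quad\mathbb E[\rho^af_j]\ge-B\gamma.\tag{18}
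$$

*Counting.* Suppose that some $V_a$ is contained in none of the sets $J_j$. By (18), the flat terms contribute at least $-h^2B\gamma=-\frac18$ to (16). The whole sum is then at least $-\frac14$, a contradiction.

Each of the $M^h$ sets $V_a$ is therefore contained in some $J_j$. One set $J_j$ contains at most $t^h$ of them. Hence $r\ge(M/t)^h$. ∎
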